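# Zeroth-order Variance Reduction under Generalized Smoothness: the Rate Survives up to Cubic Curvature Growth, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many function values are needed to find an $\epsilon$-stationary point when each sample loss satisfies $\|\nabla^2 f(x;\xi)\|\le M_0+M_1\|\nabla f(x;\xi)\|^\rho$ for some $\rho\ge1$. We assume exact evaluations, an $(L_0,L_1)$-smooth objective and $(\sigma_0,\sigma_1)$-bounded gradient variance, with these parameters and the initial gap fixed. Let $\beta=\min\{1,2/(\rho-1)\}$, let $\epsilon$ be small and let $d\ge C\log(1/\epsilon)$.

For sums of $2\le n\le c\epsilon^{-2}$ functions, the minimax complexity is $\Theta(dn^{1-\beta/2}\epsilon^{-2})$. For general expectations, suppose each sample may be evaluated at most $K$ times, where $C\log(d/\epsilon)\le K\le\infty$. The complexity is then
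$$\tilde\Theta\Big(d\epsilon^{-(4-\beta)}+\frac dK\,\epsilon^{-\min\{4,\,2+\rho\}}\Big).$$
So, up to logarithms, the rates $d\sqrt n\epsilon^{-2}$ and $d\epsilon^{-3}$ of smooth problems are attainable exactly when $\rho\le3$. For $\rho>1$, the second rate requires polynomially many evaluations of some samples. The lower bounds hold for all adaptive randomized algorithms.

## 1 Introduction

We consider minimizing a nonconvex function $f:\mathbb R^d\to\mathbb R$ of one of the forms
$$f(x)=\frac1n\sum_{i=1}^nf_i(x)\qquad\text{(finite sum case)},\tag{1}$$
$$f(x)=\mathbb E[f(x;\xi)]\qquad\text{(general expectation case)},\tag{2}$$
using only values of the sample losses.

The paper *Variance-reduced normalized zeroth order method for generalized-smooth non-convex optimization*, cited below as [Z], introduced ZONSPIDER. That method solves (1) with $O(dn+d\sqrt n\epsilon^{-2})$ values and (2) with $O(d\epsilon^{-3})$ values under the $(L_0,L_1)$-smoothness of Zhang et al. (2020). Its analysis bounds the curvature of every sample by $L_0+L_1\|\nabla f(x)\|$, which involves the gradient of the *average*. Near a stationary point, all samples are therefore uniformly smooth.

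The curvature of a loss is more naturally tied to its *own* gradient, and the dependence can be superlinear. Li et al. (2023a) study conditions of the form
$$\|\nabla^2f(x;\xi)\|\le M_0+M_1\|\nabla f(x;\xi)\|^\rho.\tag{3}$$
If the gradient noise only has finite variance, the sample curvature can have an infinite second moment when $\rho>1$, and an infinite mean when $\rho>2$. The usual analysis of variance reduction then fails. This leads to a sharper form of the question in [Z]:

> How fast may the curvature of the samples grow before zeroth-order optimization becomes harder than it is for smooth samples?

We show that the threshold is cubic growth. The gradient of a sample with gradient norm $g$ is stable over distances of order $g^{1-\rho}$. Such samples form an $O(g^{-2})$ fraction of the population. If every stored sample is revisited once per its own length scale, these samples cause work proportional to $g^{\rho-3}$. We turn this count into an algorithm and prove that it cannot be improved.

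**Table 1.** Minimax number of function values, under the restrictions stated in the abstract. The last two columns omit logarithms.

| Growth | Finite sum | Expectation, $K=\infty$ | Added by a cap $K$ |
|---|---|---|---|
| $1\le\rho\le2$ | $d\sqrt n\,\epsilon^{-2}$ | $d\epsilon^{-3}$ | $(d/K)\epsilon^{-2-\rho}$ |
| $2\le\rho\le3$ | $d\sqrt n\,\epsilon^{-2}$ | $d\epsilon^{-3}$ | $(d/K)\epsilon^{-4}$ |
| $\rho>3$ | $dn^{1-\frac1{\rho-1}}\epsilon^{-2}$ | $d\epsilon^{-4+\frac2{\rho-1}}$ | $(d/K)\epsilon^{-4}$ |

### 1.1 Related works

**Upper bounds.** With stochastic gradients, Chen et al. (2023) and Reisizadeh et al. (2023) obtain the $\epsilon^{-3}$ rate for at most linear curvature growth. Li et al. (2023b) allow $\rho<2$ but require almost surely bounded noise, which excludes rare large gradients. Liang and Luo (2026) settle the first-order stochastic complexity when only the objective is $(L_0,L_1)$-smooth.

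Our method combines the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), a per-sample table as in SAGA (Defazio et al., 2014), and the normalized step of [Z]. Refreshing smoother components less often appears in LAG (Chen et al., 2018). Reusing sampling weights within a small ball appears in Carmon et al. (2021).

**Lower bounds.** The $\epsilon^{-3}$ bound of Arjevani et al. (2023) and the $\sqrt n\epsilon^{-2}$ bound of Peng et al. (2026) count gradients and contain no factor $d$. Xia and Yuan (2026) prove that $\Omega(d\epsilon^{-4})$ values are needed for a smooth objective with Lipschitz samples, when $d\gtrsim\epsilon^{-2}\log(1/\epsilon)$. Zhang et al. (2026) reach logarithmic dimension for nonsmooth problems with queries confined to a ball.

Our instance spreads each hidden direction over many noisy components, in the spirit of Peng et al. and of Xia and Yuan. Recursive hard instances also occur in Xia and Yuan and in the fixed-dimension preprint [F].

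Our contributions are as follows.

1. We give a method that keeps the smooth rates for all $\rho\le3$, up to logarithms in the expectation case (Theorems 1 and 2).
2. We prove matching lower bounds for every $\rho\ge1$ and $d\ge C\log(1/\epsilon)$ (Theorems 3 and 4). A special case proves the optimality in $d$ and $\epsilon$ asserted in [Z], in the range given in Remark 2.
3. We determine the price of limited sample reuse. For example, let $2\le\rho\le3$. A method that evaluates each sample $O(d)$ times, as ZONSPIDER does, needs $\Omega(\epsilon^{-4})$ values even in logarithmic dimension. With reuse, $\tilde O(\epsilon^{-3})$ values suffice there.

## 2 Preliminaries

Norms are Euclidean or operator norms, and $x_0=0$. In case (1), $\xi$ is a uniformly random index.

**Assumption 1.** We have $f(0)-f^*\le\Delta$, where $f^*=\inf f$. Whenever $L_1\|x-y\|\le1$,
$$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

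**Assumption 2.**

- (i) $\mathbb Ef(x;\xi)=f(x)$ and $\mathbb E\nabla f(x;\xi)=\nabla f(x)$.
- (ii) $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma_0^2+\sigma_1^2\|\nabla f(x)\|^2$.
- (iii) Each sample has a locally Lipschitz gradient and satisfies (3) for almost every $x$.

**Remark 1.** Unlike [Z], we use (ii) for finite sums as well. Without it, large linear terms that cancel in the sum would let the components have arbitrarily large curvature; compare Liang and Luo (2026).

The parameters $L_0,\sigma_0,M_0,M_1,\Delta>0$, $L_1,\sigma_1\ge0$ and $\rho\ge1$ are fixed and known. The constants $c,C>0$, and those in asymptotic notation, depend only on them. Throughout, $\epsilon\le c$. We set $\beta=1$ for $\rho\le3$ and $\beta=2/(\rho-1)$ otherwise.

**Definition 1.** An *evaluation* returns the exact value of one sample at one point. In case (1), the algorithm chooses the index. In case (2), it chooses either a fresh sample or any earlier one, and it sees only values. Each drawn sample may be evaluated at most $K$ times. An algorithm *solves* the problem if, on every admissible instance, its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$.

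Let $\mathcal U=\{x:f(x)\le f^*+100\Delta\}$. A gradient step with step size $1/(L_0+L_1\|\nabla f\|)$ shows that
$$\|\nabla f\|^2\le2(L_0+L_1\|\nabla f\|)(f-f^*).$$
So $\nabla f$ is bounded on $\mathcal U$, and there are constants $L,G\ge1$ with
$$L_0+L_1\|\nabla f(x)\|\le L,\qquad\mathbb E\|\nabla f(x;\xi)\|^2\le G^2\qquad(x\in\mathcal U).\tag{4}$$

## 3 Proposed Method

The method keeps a *pool* of samples $f_1,\dots,f_n$. In case (1), the pool is the whole data set.

### 3.1 Zeroth-order gradient estimators

For $g\ge1$, define the length scale
$$r(g)=\frac{g^{1-\rho}}{M_0+2^\rho M_1}.$$
The next lemma is a form of the local smoothness property in Li et al. (2023a).

**Lemma 1.** If $g\ge1$ and $\|\nabla f_i(x)\|\le g$, then on the ball of radius $r(g)$ about $x$, the gradient $\nabla f_i$ has norm at most $2g$ and is $g/r(g)$-Lipschitz.

Write $D_wf_i(x)=[f_i(x+\mu w)-f_i(x)]/\mu$. Each of our two options provides a gradient estimator $\hat\nabla f_i(x)$ and a norm estimate $s_i$.

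- **Option I (coord).** Use $\hat\nabla f_i(x)=\sum_{l=1}^dD_{e_l}f_i(x)e_l$ and $s_i=\|\hat\nabla f_i(x)\|$.
- **Option II (rand).** Use $\hat\nabla f_i(x)=D_wf_i(x)w$ and $s_i^2=\frac1S\sum_{l=1}^S(D_{w_l}f_i(x))^2$. Here $w,w_1,\dots,w_S$ are independent and uniform on $\{\pm1\}^d$.

The *ideal* versions replace difference quotients by directional derivatives. The ideal rand estimator of a vector $a$ is $ww^\top a$, which has mean $a$ and second moment $d\|a\|^2$. We call $s_i$ *accurate* if
$$\|\nabla f_i(x)\|\le2s_i+2\le4\|\nabla f_i(x)\|+4.$$

**Lemma 2.** Let $B\ge1$, $\|\nabla f_i(x)\|\le B$, $0<\delta\le1$ and $\mu\le\delta r(B)/(d^{3/2}B)$. Then $\hat\nabla f_i(x)$ and $s_i$ are within $\delta$ of their ideal versions. In Option I, $s_i$ is always accurate. In Option II, it is accurate with probability at least $1-2e^{-S/24}$.

Both lemmas are proved in Appendix B.

### 3.2 Algorithm design

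Each sample has its own recursive estimator $v_i$, a level $g_i$ that measures its gradient, and a reset period $q_i$. Define
$$q(g)=\max\{1,\lfloor\theta r(g)/\eta\rfloor\}.$$

**Algorithm 1.** For $k=0,\dots,T-1$, perform the following steps.

1. **Pool.** If $Q$ divides $k$, load a pool and mark all its samples as due. In case (2), the pool consists of $n$ fresh samples.
2. **Reset.** For each due sample $i$, compute $s_i$ at $x_k$. Set $g_i=\min\{2s_i+2,\Lambda\}$ and $q_i=q(g_i)$. The sample is next due at step $k+q_i$. If $g_i<\Lambda$, call it *awake* and set $v_i=\hat\nabla f_i(x_k)$. Otherwise call it *asleep* and set $v_i=0$.
3. **Probe.** For each awake sample that was not reset, independently with probability $1/q_i$, set
$$v_i\leftarrow v_i+q_i\big(\hat\nabla f_i(x_k)-\hat\nabla f_i(x_{k-1})\big).$$
In Option II, the two estimators share one fresh $w$.
4. **Step.** Let $v^k=\frac1n\sum_iv_i$. Let $x_{k+1}$ be a point of the lattice $\frac{\eta}{2\sqrt d}\mathbb Z^d$ nearest to $x_k-\frac34\eta\,v^k/\|v^k\|$. If $v^k=0$, use any unit direction.

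Return a uniformly random point among $x_0,\dots,x_{T-1}$.

Rounding moves a point by at most $\eta/4$, so $\|x_{k+1}-x_k\|\le\eta$. The parameters are
$$\eta=\frac\epsilon{100L},\qquad T=\Big\lceil\frac{100\Delta}{\epsilon\eta}\Big\rceil,\qquad\mu=\frac{r(B)}{d^{3/2}BT^3},$$
together with those in Table 2.

**Table 2.** Remaining parameters, with $c$ small and $C$ large.

| | Finite sum (Option I) | Expectation (Option II) |
|---|---|---|
| $\theta$ | $c\epsilon\sqrt n\le1/8$ | $1/8$ |
| $\Lambda$ | $\infty$ | $C/\epsilon$ |
| $n$ | given, at most $\epsilon^{-2}$ | $\lceil Cd\Lambda^2\log T\rceil$ |
| $S$ | not used | $\lceil24\log(200nT)\rceil$ |
| $B$ | $G\sqrt n$ | $GT\sqrt{n(11T)^d}$ |
| $Q$ | $T$ | $\min\{T,\ q(\Lambda)\lfloor K/(7S)\rfloor\}$ |

The algorithm stops with an arbitrary output rather than exceed the cap $K$ or the budget in the theorems below.

### 3.3 Convergence analysis

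Proofs for this subsection are in Appendix C. The first lemma adapts the inexact descent lemma of [Z] to rounded steps.

**Lemma 3.** If $x_k\in\mathcal U$, then
$$f(x_{k+1})\le f(x_k)-\tfrac\eta2\|\nabla f(x_k)\|+\tfrac{3\eta}2\|v^k-\nabla f(x_k)\|+\tfrac L2\eta^2.$$

The iterates depend on the pool, so the pool must be representative at every point they could visit. Let $\mathcal X$ be the set of lattice points in $\mathcal U$ of norm at most $T\eta$. Write $[a]=a\min\{1,2\Lambda/\|a\|\}$. A pool is *good* if, for all $x\in\mathcal X$,
$$\frac1n\sum_i\|[\nabla f_i(x)]\|^2\le2G^2,\quad\Big\|\frac1n\sum_i[\nabla f_i(x)]-\nabla f(x)\Big\|\le\frac{2G^2}\Lambda,\quad\max_i\|\nabla f_i(x)\|\le B.\tag{5}$$

**Lemma 4.** In Option I, the pool is good. In Option II, each pool is good with probability at least $1-2T^{-2}$.

We analyze the run without early stopping. Let $\tau$ be the first step $k<T$ at which $x_k\notin\mathcal U$, the pool is not good, or a norm estimate is inaccurate. If there is no such step, let $\tau=T$.

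**Lemma 5.** After the resets at any step $k<\tau$,
$$\frac1n\sum_ig_i^2\le\bar G^2:=384G^2.\tag{6}$$
Moreover, $\mathbb E\big[\|v^k-\nabla f(x_k)\|\mathbf 1_{k<\tau}\big]\le\epsilon/100$ for every $k$.

**Lemma 6.** The expected number of resets and probes before step $\tau$ is at most $n\lceil T/Q\rceil+CnT(\eta/\theta)^\beta$.

**Theorem 1 (Finite sum case).** Under Assumptions 1 and 2, with $n\le\epsilon^{-2}$, Option I solves (1) with $O(dn^{1-\beta/2}\epsilon^{-2})$ evaluations.

**Theorem 2 (Expectation case).** Under Assumptions 1 and 2, with $C\log(d/\epsilon)\le K\le\infty$, Option II solves (2) with
$$O\Big(\Big(d\epsilon^{-(4-\beta)}+\frac dK\epsilon^{-\min\{4,2+\rho\}}\Big)\log^3\frac d\epsilon\Big)$$
evaluations.

## 4 Lower Bounds

We need a landscape with many consecutive hidden directions in a space of small dimension. Its points are pairs $(t,y)\in\mathbb R\times\mathbb R^m$. Proofs for this section are in Appendix D.

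**Lemma 7.** Let $J=1024^{s_*}$ for an integer $s_*\ge1$. There is a construction that takes at most $3J$ vectors in $\mathbb R^m$, called *keys*, arranged in $J$ groups. Group $j$ begins with a key $u_j$, and $\mathcal K_j$ denotes the groups before it. The construction returns sets $E_1,\dots,E_J$ and a function
$$F=F^\circ+\sum_{j=1}^J\langle V_j,u_j\rangle$$
with the following properties, in which all constants are universal.

- (a) Suppose all keys have norm at most 2. Then $\nabla F$ is $C$-Lipschitz, $F(0)-\inf F\le CJ$, and $\|\nabla F\|\ge c_1>0$ outside $E_J$. For any vectors with $\|a_j\|\le1$, the gradient of $\sum_j\langle V_j,a_j\rangle$ is bounded by $C$ and is $C$-Lipschitz.
- (b) The map $V_j$ is determined by $\mathcal K_j$. Outside $E_j\cup\dots\cup E_J$, the maps $V_{j+1},\dots,V_J$ vanish, and $F^\circ$ agrees with a function $F_j^\circ$ determined by $\mathcal K_j$.
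- (c) For each $t$, the slice of $E_j$ is empty or is a ball of radius at most $\nu/2$ centered at $o+\nu(\alpha u+\alpha'u')$. Here $o$ is determined by $\mathcal K_j$, the vectors $u,u'$ are distinct keys of group $j$, and $\alpha^2+\alpha'^2=1$. The numbers $\nu>0,\alpha,\alpha'$ and the choice of the two keys depend only on $t$ and $j$.

Now fix $2\le h\le n$, and call components $1,\dots,h$ *heavy*. Draw independent vectors $\zeta_{ij}\sim N(0,hI/m)$ and set $u_j=\frac1h\sum_{i\le h}\zeta_{ij}$. Draw the other keys independently from $N(0,I/m)$. The components
$$F_i=F^\circ+\mathbf 1_{i\le h}\,\frac nh\sum_j\langle V_j,\zeta_{ij}\rangle\tag{7}$$
average to $F$.

**Lemma 8.** Let an algorithm make at most $N$ evaluations of (7), choosing indices freely. The probability that it makes fewer than $J\lfloor hm/2\rfloor$ heavy evaluations and outputs a point of $E_J$ is at most $(N+1)Je^{-m/25}$.

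**Theorem 3 (Finite sum case).** Let $d\ge C\log(1/\epsilon)$ and $2\le n\le c\epsilon^{-2}$. Every algorithm that solves (1) under Assumptions 1 and 2 needs $\Omega(dn^{1-\beta/2}\epsilon^{-2})$ evaluations.

**Theorem 4 (Expectation case).** Let $d\ge C\log(1/\epsilon)$ and $1\le K\le\infty$. Every algorithm that solves (2) under Assumptions 1 and 2 needs
$$\Omega\Big(d\epsilon^{-(4-\beta)}+\frac dK\epsilon^{-\min\{4,2+\rho\}}\Big)$$
evaluations.

**Remark 2.** For $h=n$, the hard samples are $L_0$-smooth and so satisfy the assumptions of [Z]. The bounds $\Omega(d\sqrt n\epsilon^{-2})$ and $\Omega(d\epsilon^{-3})$ therefore hold in that setting too, for the gradient-norm criterion and the ranges of $d$ and $n$ above.

## 5 Conclusion

Under finite variance and an $(L_0,L_1)$-smooth objective, cubic growth of the sample curvature is the boundary up to which the zeroth-order variance-reduced rates persist. Between linear and cubic growth, the expectation rate can be kept only by evaluating some samples polynomially often.

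The results have three limitations. We do not optimize the dependence on the fixed parameters. Theorem 2 loses logarithms and does not cover caps below $C\log(d/\epsilon)$. Its proof also uses a difference radius $\mu$ that is exponentially small in $d\log(1/\epsilon)$, so it relies on the exact-value oracle.

## A Auxiliary Lemmas

**Lemma A.1 (Achlioptas, 2003).** Let $w_1,\dots,w_S$ be independent and uniform on $\{\pm1\}^d$, and fix $a$. With probability at least $1-2e^{-S/24}$, the average $\frac1S\sum_l\langle a,w_l\rangle^2$ lies in $[\frac12\|a\|^2,\frac32\|a\|^2]$.

**Lemma A.2 (Bernstein).** Consider $n$ independent centered variables with variance at most $\sigma^2$ and absolute value at most $b$. Their average exceeds $t>0$ with probability at most $\exp(-nt^2/(2\sigma^2+2bt/3))$.

**Lemma A.3.** Let $X$ be Gaussian in $\mathbb R^m$, with any mean and with covariance $\Sigma\preceq I/m$ satisfying $\operatorname{tr}\Sigma\ge\frac12$. Then $\mathbb P(\|X\|\le\frac12)\le e^{-m/25}$.

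*Proof.* By Markov's inequality, the probability is at most
$$e^{m/8}\,\mathbb Ee^{-m\|X\|^2/2}\le e^{m/8}\det(I+m\Sigma)^{-1/2}.$$
Since $\log(1+a)\ge a\log2$ on $[0,1]$, this is at most $e^{m/8-(m\log2)/4}\le e^{-m/25}$. ∎

## B Estimator Analysis

**Proof of Lemma 1.** On any ball where $\|\nabla f_i\|\le2g$, condition (3) makes $\nabla f_i$ Lipschitz with constant $M_0+M_1(2g)^\rho\le g/r(g)$. Consider the largest closed ball about $x$ on which $\|\nabla f_i\|\le2g$. If its radius were less than $r(g)$, the norm would be strictly below $2g$ on the whole ball. By continuity and compactness, the ball could then be enlarged. ∎

**Proof of Lemma 2.** All evaluated points are within $\mu\sqrt d\le r(B)$ of $x$. By Lemma 1, each difference quotient has error at most $\mu dB/(2r(B))\le\delta/\sqrt d$. This proves the first claim for both options.

The ideal norm estimate equals $\|\nabla f_i(x)\|$ in Option I. In Option II, Lemma A.1 places it within a factor 2 of this number, with the stated probability. Accuracy follows because $\delta\le1$. ∎

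## C Convergence Analysis

**Proof of Lemma 3.** The unit direction $e$ used in the step satisfies
$$\langle\nabla f(x_k),e\rangle\ge\|\nabla f(x_k)\|-2\|v^k-\nabla f(x_k)\|.$$
Rounding changes the linear term of the Taylor expansion by at most $\frac\eta4\|\nabla f(x_k)\|$. By Assumption 1 and (4), the remainder is at most $L\eta^2/2$. ∎

**Proof of Lemma 4.** In Option I, (5) follows directly from (4).

In Option II, compare the volume of the lattice cubes with that of the ball of radius $(T+\frac14)\eta$. A ball of radius $R$ has volume at most $(R\sqrt{2\pi e/d})^d$, so $|\mathcal X|\le(11T)^d$.

Fix $x\in\mathcal X$. The variable $\|[\nabla f(x;\xi)]\|^2$ lies in $[0,4\Lambda^2]$ and has mean at most $G^2$. By Lemma A.2, the first condition in (5) fails with probability at most $e^{-cn/\Lambda^2}$.

Clipping changes the mean gradient by at most $G^2/(2\Lambda)$. Apply Lemma A.2, with deviation $G^2/(2\Lambda)$, to each direction in a $\frac12$-net of the sphere of size at most $5^d$. The second condition then fails with probability at most $5^de^{-cn/\Lambda^2}$.

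By the choice of $n$, these probabilities sum over $\mathcal X$ to at most $T^{-2}$. By Markov's inequality, the third condition fails somewhere with probability at most $n|\mathcal X|G^2/B^2\le T^{-2}$. ∎

**Proof of Lemma 5.**

*Levels.* Let $k<\tau$, and let $k_0\le k$ be the last reset of sample $i$. Then
$$\|x_k-x_{k_0}\|\le(q_i-1)\eta\le r(g_i)/8.$$
Accuracy gives $\|\nabla f_i(x_{k_0})\|\ge g_i/4-1$. If $\|\nabla f_i(x_k)\|\le g_i$, Lemma 1 applied at $x_k$ gives
$$\|\nabla f_i(x_{k_0})\|\le\|\nabla f_i(x_k)\|+g_i/8.$$
In either case, $g_i\le8+8\|\nabla f_i(x_k)\|$. Since also $g_i\le\Lambda$, we obtain $g_i\le8+8\|[\nabla f_i(x_k)]\|$. The first condition in (5) now gives (6).

For an awake sample, accuracy also gives $\|\nabla f_i(x_{k_0})\|\le g_i$. So Lemma 1 applies along its whole period.

*Bias.* Let $\bar v^k=\frac1n\sum_{i\text{ awake}}\nabla f_i(x_k)$. In Option I, this equals $\nabla f(x_k)$. In Option II, the awake gradients have norm at most $2\Lambda$ and are unchanged by clipping. By (6), at most $n\bar G^2/\Lambda^2$ samples are asleep. Hence, on $\{k<\tau\}$,
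$$\|\bar v^k-\nabla f(x_k)\|\le2\bar G^2/\Lambda+2G^2/\Lambda\le\epsilon/300.$$

*Finite differences.* Keep the actual iterates and random choices, and let $\tilde v^k$ be the value of $v^k$ computed from ideal gradient estimators. For small $\epsilon$, every $q_i$ is at most $T$. Lemma 2 with $\delta=T^{-3}$ gives
$$\|v^k-\tilde v^k\|\le2T^2\delta\le\epsilon/300\qquad\text{on }\{k<\tau\}.$$

*Variance.* Fix $k$. Let $\mathcal G_l$ contain all pools, the randomness of the steps before $l$, and the norm estimates at step $l$. Then $\{l<\tau\}\in\mathcal G_l$.

For an awake sample $i$, define $\varepsilon_{i,l}$ as follows. At a reset, it is the ideal estimator minus $\nabla f_i(x_l)$. At any other step, it is the ideal update, possibly zero, minus $\nabla f_i(x_l)-\nabla f_i(x_{l-1})$. Given $\mathcal G_l$, these vectors are centered and independent across $i$.

Let $\chi_{i,l}$ indicate that $l<\tau$, that $i$ is awake, and that steps $l$ and $k$ belong to the same period and the same pool. A period's length is fixed when it starts, so $\chi_{i,l}$ is $\mathcal G_l$-measurable. On $\{k<\tau\}$,
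$$\tilde v^k-\bar v^k=Z:=\frac1n\sum_i\sum_{l\le k}\chi_{i,l}\varepsilon_{i,l}.$$

Put $\omega=1$ in Option I and $\omega=d$ in Option II. A step without a reset has conditional variance at most $\omega q_i(\eta g_i/r(g_i))^2$. Such steps occur only when $q_i\ge2$, and then $q_i\le\theta r(g_i)/\eta$. Over a period, they contribute at most $\omega\theta^2g_i^2$. The reset contributes zero in Option I and at most $dg_i^2$ in Option II.

Every sample with a nonzero $\chi_{i,l}$ still has the same level at step $\min\{k,\tau-1\}$, where (6) holds. By orthogonality of martingale differences,
$$\mathbb E\|Z\|^2\le\begin{cases}\theta^2\bar G^2/n&\text{in Option I},\\2d\bar G^2/n&\text{in Option II}.\end{cases}$$
Both bounds are at most $(\epsilon/300)^2$. Adding the three errors completes the proof. ∎

**Proof of Lemma 6.** Charge $1/q_i$ to sample $i$ at each step before $\tau$. A completed period has total charge one, and every reset either starts a pool or follows a completed period. The expected number of probes is also at most the expected total charge.

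For $g_i\ge1$, we have
$$\frac1{q_i}\le\min\Big\{1,\frac{C\eta}\theta g_i^{\rho-1}\Big\}\le\Big(\frac{C\eta}\theta\Big)^\beta g_i^{(\rho-1)\beta}\le\Big(\frac{C\eta}\theta\Big)^\beta g_i^2.$$
Sum over $i$ using (6), and then over the steps. ∎

**Proof of Theorems 1 and 2.**

*Correctness.* Sum Lemma 3 over $k<\tau$ and apply Lemma 5:
$$\mathbb E[f(x_\tau)-f^*]+\frac\eta2\sum_{k<T}\mathbb E\big[\|\nabla f(x_k)\|\mathbf 1_{k<\tau}\big]\le\Delta+\frac{T\eta\epsilon}{50}\le4\Delta.$$
Thus $\mathbb P(x_\tau\notin\mathcal U)\le0.04$. Also, the probability that the output has index below $\tau$ and gradient norm above $\epsilon$ is at most $8\Delta/(T\eta\epsilon)\le0.08$.

By Lemma 4, some pool is bad with probability at most $2/T\le0.01$. By Lemma 2, an inaccurate norm estimate occurs at a point of $\mathcal X$ with a good pool with probability at most $2nTe^{-S/24}\le0.01$.

Set the budget to ten times the bound on the expected cost before $\tau$. Markov's inequality adds failure probability at most $0.1$.

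*The cap.* Let $K<\infty$ and $p=\lfloor K/(7S)\rfloor\ge1$. Every period has length at least $q(\Lambda)$, so a sample is reset at most $p$ times. Its number of probes $Y$ satisfies $\mathbb Ee^Y\le e^{(e-1)p}$. Hence $\mathbb P(Y\ge pS)\le e^{2-S}$.

Except with probability $nTe^{2-S}\le0.01$, every sample therefore uses at most $p(S+2)+4pS\le K$ evaluations. The total failure probability is at most $0.25$.

*Cost.* We have $T=\Theta(\epsilon^{-2})$. In Option I, a reset or probe costs $O(d)$, and $\eta/\theta=\Theta(n^{-1/2})$. Lemma 6 gives $O(dn+dn^{1-\beta/2}\epsilon^{-2})$. The second term dominates because $n\le\epsilon^{-2}$.

In Option II, the cost is $O(SnT(\epsilon^\beta+1/Q))$. Substitute
$$S=O(\log(d/\epsilon)),\qquad n=O(d\epsilon^{-2}\log(1/\epsilon)),\qquad q(\Lambda)=\Theta(\max\{1,\epsilon^{\rho-2}\})$$
to obtain Theorem 2. ∎

## D Lower Bound Analysis

### D.1 The landscape

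Let $\vartheta(a)=3a^2-2a^3$ on $[0,1]$, extended by 0 on the left and by 1 on the right. Put $\psi(a)=1-\vartheta(2a-1)$. Then $\psi=1$ on $[0,\frac12]$ and $\psi=0$ on $[1,\infty)$. We have $0\le\vartheta'\le\frac32$. Since $\vartheta(a)\le\frac98a$ and $1-\vartheta(a)=\vartheta(1-a)$ on $[0,1]$, we also have
$$|\psi'|\ge\psi(1-\psi).\tag{8}$$

We think of $t$ as time. A *well* has a center $o$, a radius $R$, a depth $D$ and a profile $w(y)=\psi(\|y-o\|/R)$. Its *floor* is $\{w=1\}$ and its *wall* is $\{0<w<1\}$. At each time there is a stack of wells, and the top one is *active*.

Let $R_s=32^s$. Procedure $P_s$ starts with an active well of radius $R=R_s$, center $o$ and profile $w$, called the *parent*. If $s\ge1$, put $\hat o=o$. In the $j$th call of $P_0$, put $\hat o=o+u_j/8$. The *guide* of the call is
$$\kappa(t)w(y)\Gamma(y),\qquad\Gamma(y)=\|y-\hat o\|^2-\|\hat o-o\|^2.$$

The procedure has five phases, each lasting $10R$. Within a phase, $\vartheta$ is evaluated at the elapsed fraction of that phase. Quantities not mentioned stay constant, and $\kappa=0$ outside phases 1–3.

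1. The parent deepens at rate 2, and $\kappa=\vartheta/R$.
2. Push a *child* with center $\hat o$, radius $R/32$ and depth zero. The parent deepens at rate $2(1-\vartheta)$, the child deepens at rate $2\vartheta$, and $\kappa=1/R$.
3. The child deepens at rate 2, and $\kappa=(1-\vartheta)/R$. After this phase, if $s\ge1$, run $P_{s-1}$ exactly 1024 times.
4. If the parent has depth $D_0$ at the start of the phase, its depth becomes $D_0(1-\vartheta)$. The active well deepens at rate $2+D_0\dot\vartheta$. At the end, remove the parent from beneath the active well.
5. Let $o'$ be the center of the well now beneath the active one, and take a new key $u'$. Move the active center to $o'+4Ru'$ and change its radius to $R$, interpolating both with weight $\vartheta$. The active well deepens at rate 2.

Write $R_*=R_{s_*}$. At time zero there is one well, with center 0, radius $R_*$ and depth $10R_*$. Run $P_{s_*}$ without its last two phases. This makes $J$ calls of $P_0$ and ends at some time $t_*$.

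For $t\ge t_*$, the active well deepens at rate $2(1-\vartheta(t-t_*))$. For $t\le0$, the initial well deepens at rate $2\vartheta(t+1)$.

Define $H$ by $H(0)=0$ and $H'(t)=2\vartheta(t+1)-1$. Let $\phi(y)=(\|y\|-R_*/3)_+^2$. Finally, set
$$F(t,y)=H(t)+\phi(y)-\sum_{\text{wells}}Dw+\sum_{\text{guides}}\kappa w\Gamma.$$

Group $j$ consists of $u_j$ and the keys used after it and before the next call of $P_0$. Call the child pushed in the $j$th call of $P_0$ the $j$th *hidden well*. Let $E_j$ be the set of $(t,y)$ such that this well is on the stack at time $t$ and $y$ lies in its closed ball.

In that call, $\Gamma=\|y-o\|^2-\frac14\langle y-o,u_j\rangle$. Define $V_j=-\frac14\kappa w\,(y-o)$ and $F^\circ=F-\sum_j\langle V_j,u_j\rangle$.

### D.2 Proof of Lemma 7

*Depths.* The duration of $P_s$ satisfies $\ell_s=50R_s+1024\ell_{s-1}$ with $\ell_{-1}=0$. Hence $50R_s^2\le\ell_s\le52R_s^2$ and $t_*\le52J$.

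During $[0,t_*]$ the total depth grows at rate 2. A call of $P_s$ replaces the active well by one of the same radius, deeper by $2\ell_s$. No depth depends on the keys. In a call with $R=R_s$, the following facts hold.

- The child has depth $10R$ at the end of phase 2. It follows that every parent starts with depth at least ten times its radius.
- The parent and the wells above it have total depth $O(R^2)$. Except in the outermost call, all of it was acquired within the enclosing call of $P_{s+1}$. In the outermost call the total is at most $10R_*+2t_*$.
- In phase 4 the active well has depth at least $R^2$. For $s\ge1$ it has gained $2048\ell_{s-1}$, and for $s=0$ its depth is at least 10.

For part (a), assume that all keys have norm at most 2.

*Nesting.* Every well lies within distance $9R'/32$ of the center of each lower well of radius $R'$. This holds when a child is pushed, since its offset is at most $R/4$ and its radius is $R/32$. It holds at both ends of phase 5, and during that phase by convexity. In particular, each well lies in the floors of all lower wells.

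*Smoothness and gap.* Values and first derivatives agree at the junctions of phases. A changing well in $P_s$ has radius $\Theta(R_s)$ and satisfies
$$D=O(R_s^2),\qquad\dot D=O(R_s),\qquad\ddot D=O(1).$$
Its center and radius have first derivatives $O(1)$ and second derivatives $O(1/R_s)$. So $Dw$ has Hessian $O(1)$ almost everywhere in $(t,y)$. The same is true of each frozen well, each guide, $H$ and $\phi$.

At any time, at most two wells change and at most one guide is present. The frozen wells have disjoint walls. Thus $\nabla F$ is $C$-Lipschitz.

The maps $V_j$ have unit scale and disjoint time supports, which proves the claim about $\sum_j\langle V_j,a_j\rangle$.

Finally, $F(0)=-10R_*$ and $H\ge-1$. The total depth is at most $10R_*+2t_*+2$, and a guide is at least $-R_*/16$. So the gap is $O(J)$.

*No small gradients.* For $t\le0$, we have $\partial_tF=-1$ on the floor of the initial well. Off that floor, the radial derivative is at least $R_*/3$. For $t\ge t_*$, the active well is the last hidden well, so $\partial_tF=1$ outside $E_J$.

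Now let $0<t<t_*$, and suppose $|\part_tF|\le\frac14$, where $\part_t$ means $\partial_t$. Use $\hat o$ as the reference center in phases 1–3, and the active center in phases 4–5. Let $\Sigma$ be the derivative of $F$ in $y$ along the ray leaving that center. In phases 2–5, write $\hat w,\hat D,\hat R$ for the profile, depth and radius of the active well.

The reference center lies in every floor and minimizes $\phi$. So $\phi$ and every term $-Dw$ are nondecreasing along the ray.

In phases 1–3, combine the parent and the guide as $-w(D-\kappa\Gamma)$. On the parent's ball, $|\Gamma|\le\frac{25}{16}R^2$, and therefore
$$D-\kappa\Gamma\ge8R,\qquad|\dot\kappa w\Gamma|\le\tfrac14.$$
On the parent's wall, the angle between $y-o$ and $y-\hat o$ is at most $30^\circ$. By (8), the combined term contributes at least
$$4w(1-w)+2\kappa w\|y-\hat o\|$$
to $\Sigma$. In phases 2–5, the active well contributes $\hat D|\psi'|/\hat R\ge(\hat D/\hat R)\hat w(1-\hat w)$.

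We now check the five phases.

1. Here $\partial_tF=1-2w+\dot\kappa w\Gamma$. So $w\in[\frac14,\frac34]$ and $\Sigma\ge\frac34$.
2. Here $\partial_tF=1-2(1-\vartheta)w-2\vartheta\hat w$, with $\hat w\le w$. So $w\ge\frac38$ and $\hat w<1$. The latter gives $\|y-\hat o\|>R/64$, and hence $\Sigma\ge\frac3{256}$.
3. As in phase 1, $\hat w\in[\frac14,\frac34]$. Since $\hat D\ge10\hat R$, we get $\Sigma\ge1$.
4. Here $\partial_tF=1-2\hat w+D_0\dot\vartheta(w-\hat w)$. So $\hat w\ge\frac38$, and nesting gives $w=1$. Then $(2+D_0\dot\vartheta)(1-\hat w)\ge\frac34$. Since $D_0\dot\vartheta=O(R)$, we have $1-\hat w\ge c/R$. Since $\hat D/\hat R\ge32R$, it follows that $\Sigma\ge c$.
5. Here $\partial_tF=1-2\hat w-\hat D\partial_t\hat w$. The center and radius have bounded speed, so $|\hat D\partial_t\hat w|\le C\Sigma$. Either $\Sigma\ge1/(4C)$, or $\hat w\in[\frac14,\frac34]$ and $\Sigma\ge1$.

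At the reference center itself, these formulas give $\partial_tF\le-\frac34$. This proves (a).

*Part (b).* Let $t_j$ be the start of the $j$th call of $P_0$. A well on the stack at time $t_j$ never moves again. Define $F_j^\circ$ by deleting from $F^\circ$ the wells pushed after $t_j$ and the guides of the calls that start after $t_j$. Then $F_j^\circ$ and $V_j$ are determined by $\mathcal K_j$.

Each of these later guides is supported in its parent's ball. A later well that is not hidden is concentric with its parent, never moves, and is removed before its parent. In both cases the parent was pushed after $t_j$. Following parents backward, we reach a hidden well with index at least $j$. So all deleted terms, and all $V_{j'}$ with $j'>j$, vanish outside $E_j\cup\dots\cup E_J$. This argument does not use a bound on the keys.

*Part (c).* The $j$th hidden well moves only before the next call of $P_0$. When it is at rest with radius $R$, its center is $o+4Ru$. Here $o$ is determined by $\mathcal K_j$, and $u$ is a key of group $j$.

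During a move, its center interpolates two such expressions, with distinct keys and with radii $R$ and $R'$. Thus
$$\nu=4\sqrt{(1-\vartheta)^2R^2+\vartheta^2R'^2}\ge2\big((1-\vartheta)R+\vartheta R'\big).$$
The right side is twice the current radius. ∎

### D.3 Proof of Lemma 8

Fix the algorithm's random seed, and include the vectors $\zeta_{ij'}$ with $j'<j$ in $\mathcal K_j$. Treat the output as one more submitted point.

Simulate the algorithm in $J$ stages. A stage ends after $\lfloor hm/2\rfloor$ heavy evaluations. In stage $j$, answer with
$$F_j^\circ+\mathbf 1_{i\le h}\frac nh\sum_{j'\le j}\langle V_{j'},\zeta_{ij'}\rangle.$$
By Lemma 7(b), this is the true answer outside $E_j\cup\dots\cup E_J$. The simulated history before stage $j$ is determined by $\mathcal K_j$.

Given $\mathcal K_j$, a heavy answer in stage $j$ reveals one linear functional of one vector $\zeta_{ij}$, and the other answers reveal nothing. Each functional is determined by the earlier history. By induction, the vectors $\zeta_{ij}$ remain conditionally independent Gaussians, with covariances $\frac hm(I-\Pi_i)$. The $\Pi_i$ are orthogonal projections whose ranks sum to at most $hm/2$.

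The conditional covariance of $u_j$ is therefore
$$\frac1{hm}\sum_{i\le h}(I-\Pi_i)\preceq\frac Im,$$
and its trace is at least $\frac12$. All later keys remain independent with law $N(0,I/m)$.

By Lemmas 7(c) and A.3, the next submitted point lies in $E_j$ with conditional probability at most $e^{-m/25}$. For $j'>j$, condition also on $\mathcal K_{j'}$ to get the same bound for $E_{j'}$.

Except with probability $(N+1)Je^{-m/25}$, no point submitted in any stage $j$ lies in $E_j\cup\dots\cup E_J$. On this event, the real and simulated runs agree through stage $J$. A run with fewer than $J\lfloor hm/2\rfloor$ heavy evaluations then outputs a point outside $E_J$. ∎

### D.4 Proof of Theorems 3 and 4

*Scaling.* Let $m=d-2$, write $x=(t,y,z)$ with $z\in\mathbb R$, and let $2\le h\le n\le c\epsilon^{-2}$. Put $g=\frac{\sigma_0}4\sqrt{n/h}$. Choose numbers $b_i$ that sum to zero, with $g\le|b_i|\le2g$ for $i\le h$ and $b_i=0$ otherwise. Define
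$$f_i(x)=\frac{2\epsilon a}{c_1}F_i(t/a,y/a)+b_iz,\qquad a=C\epsilon W,\qquad W=\max\big\{1,\sqrt n\,(h/n)^{(\rho-1)/2}\big\}.$$
Let $J$ be the largest power of 1024 not exceeding $c/(\epsilon a)$. Since $W\le\sqrt n\le1/\epsilon$, for small $\epsilon$ we have $J\ge1024$ and $J=\Theta(\epsilon^{-2}/W)$.

*Admissibility.* Gaussian concentration gives $\mathbb P(\|N(0,I/m)\|>2)\le e^{-m/2}$. So, with probability at least $1-(3+h)Je^{-m/2}\ge0.99$, all keys have norm at most 2 and all $\zeta_{ij}$ have norm at most $2\sqrt h$. On this event, Lemma 7(a) gives the following facts, once the constant in $a$ is large and the constants in $J$ and $n$ are small.

- The average $f$ has gap $O(\epsilon aJ)\le\Delta$. Its gradient has norm at least $2\epsilon$ unless $(t/a,y/a)\in E_J$.
- The average and the components that are not heavy have curvature $O(\epsilon/a)\le\min\{L_0,M_0\}$.
- A heavy component has gradient norm at least $g$ everywhere. Its curvature is $O(\epsilon n/(a\sqrt h))\le M_1g^\rho$.
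- The gradient variance is at most
$$O\Big(\epsilon^2+\frac hn\cdot\frac{\epsilon^2n^2}h\Big)+\frac{4g^2h}n=O(\epsilon^2n)+\frac{\sigma_0^2}4\le\sigma_0^2.$$

Assumptions 1 and 2 therefore hold. If $h=n$, the heavy curvature is $O(\epsilon\sqrt n/a)\le L_0$, which justifies Remark 2.

*Counting evaluations.* Suppose an algorithm solves the problem with at most $N$ evaluations. On inadmissible instances, cut it off at the same budget and cap. We may assume $N\le d\epsilon^{-4}$, since otherwise both theorems hold.

As $d\ge C\log(1/\epsilon)$, the probability in Lemma 8 is at most $0.01$. The algorithm must therefore make at least $J\lfloor hm/2\rfloor$ heavy evaluations with probability at least $0.99\cdot\frac23-0.01>\frac12$. Hence
$$N\ge c\,\frac{dh}{\epsilon^2W}.\tag{9}$$

In case (2), let $\xi$ be uniform on $\{1,\dots,n\}$. An algorithm with index access can simulate these draws, so Lemma 8 and (9) still apply. At most $N$ samples are drawn. With probability at least $0.9$, at most $10Nh/n$ of them are heavy, and each is evaluated at most $K$ times. Thus $10KNh/n\ge J\lfloor hm/2\rfloor$, which gives
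$$N\ge c\,\frac{dn}{K\epsilon^2W}.\tag{10}$$

*Choosing $h$.* We use three choices.

1. For $h=n$, we have $W=\sqrt n$. Then (9) gives $N=\Omega(d\sqrt n\epsilon^{-2})$.
2. For $\rho\ge2$, take $h=\max\{2,\lceil n^{1-1/(\rho-1)}\rceil\}$, so that $W=O(1)$. Then (9) gives $N=\Omega(dn^{1-1/(\rho-1)}\epsilon^{-2})$, and (10) gives $N=\Omega(dn\epsilon^{-2}/K)$.
3. For $1\le\rho<2$, take $h=2$, so that $W=O(n^{1-\rho/2})$. Then (10) gives $N=\Omega(dn^{\rho/2}\epsilon^{-2}/K)$.

The bounds from (9) prove Theorem 3. Taking $n=\lfloor c\epsilon^{-2}\rfloor$ and combining the bounds from (9) and (10) proves Theorem 4. ∎
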